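# Conditional Plausibility by Pointwise Division

Claude

*Autonomous unpublished manuscript*

## Abstract

Friedman and Halpern state that every plausibility measure extends to a conditional plausibility measure with well-behaved total analogues of $\times$ and, in the decomposable case, of $+$. We give a short, elementary proof of a corrected form of their theorem. Plausibility values are represented as real-valued functions, conditioning is ordinary division, and addition is given by one formula. A correction is unavoidable, since the distributivity and associativity clauses are both false as printed. We give finite counterexamples and determine exactly when each of the two conclusions holds.

## 1 INTRODUCTION

Probabilistic calculations rest on sums and products. A plausibility measure takes its values in a partially ordered set, where neither operation is available. The main result of Friedman and Halpern [1995, Theorem 3.8] says that the operations can be supplied by enlarging the set of values. It makes four claims:

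1. Conditioning can always be determined by a total, commutative, associative, multiplicative, invertible, monotonic function $\otimes$.
2. For a decomposable measure, decomposition can be determined by a total, commutative, additive, monotonic function $\oplus$.
3. In that case $\otimes$ distributes over $\oplus$.
4. If some associative function determines decomposition for the original measure, then $\oplus$ is associative.

Their paper contains no proof of this theorem, and we know of none published elsewhere.

We prove claims 1 and 2 in full. Claims 3 and 4 cannot be proved as stated, because they are false. Unrestricted distributivity is attainable precisely when the plausibility of a union is the least upper bound of the plausibilities of its parts. For general decomposable measures we prove only a limited distributive law, and we show that two natural stronger readings fail. Claim 4 is true if the given associative function is total and monotonic, and this condition is necessary up to enlarging the domain.

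The idea is to use all real-valued rescalings of the measure at once. Claim 1 then reduces to arithmetic in $[0,1]$. The one further ingredient is a lemma showing that a fraction remembers its numerator and denominator, which tells us how to add.

Section 2 fixes the definitions. Section 3 contains the proof, the counterexamples, and a comparison with earlier work. Section 4 applies the construction to independence, and Section 5 concludes.

## 2 PLAUSIBILITY MEASURES

We use the terminology of [Friedman and Halpern 1995], but none of the results. A *plausibility space* $S=(W,D,\mathrm{Pl})$ consists of a set $W$, a partially ordered set $D$ with least element $\bot$ and greatest element $\top$, and a map $\mathrm{Pl}:2^W\to D$ such that $\mathrm{Pl}(\emptyset)=\bot$, $\mathrm{Pl}(W)=\top$, and $\mathrm{Pl}(A)\le \mathrm{Pl}(B)$ whenever $A\subseteq B$. We ignore the trivial case $\bot=\top$. The space is *decomposable* if it satisfies

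**DECOMP.** If $A\cap B=A'\cap B'=\emptyset$, $\mathrm{Pl}(A)\le \mathrm{Pl}(A')$, and $\mathrm{Pl}(B)\le \mathrm{Pl}(B')$, then $\mathrm{Pl}(A\cup B)\le \mathrm{Pl}(A'\cup B')$.

A *conditional plausibility space* with domain $D_0$ assigns to each $C\subseteq W$ a map $\mathrm{Pl}(\cdot|C):2^W\to D_0$. Each map is either a plausibility measure or constantly $\bot$, and together they satisfy

**C1.** $\mathrm{Pl}(B|A\cap E)\le \mathrm{Pl}(C|A\cap E)$ iff $\mathrm{Pl}(A\cap B|E)\le \mathrm{Pl}(A\cap C|E)$.

It *extends* $S$ if $D$ is an ordered subset of $D_0$ with the same $\bot$ and $\top$, and $\mathrm{Pl}(\cdot|W)=\mathrm{Pl}$. We say that $\otimes$ *determines conditioning* and that $\oplus$ *determines decomposition* if, respectively,

$$\mathrm{Pl}(A\cap B|C)=\mathrm{Pl}(A|B\cap C)\otimes \mathrm{Pl}(B|C),$$

$$\mathrm{Pl}(A\cup B|C)=\mathrm{Pl}(A|C)\oplus \mathrm{Pl}(B|C)\quad\text{for disjoint }A,B.$$

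For an unconditional measure, take $C=W$. A conditional space is *decomposable* if DECOMP holds with $A,B$ conditioned on any $C$ and $A',B'$ on any $C'$. This is immediate when a monotonic $\oplus$ determines decomposition.

An operation $\circ$ is

- *monotonic* if $d_1\le d_3$ and $d_2\le d_4$ imply $d_1\circ d_2\le d_3\circ d_4$;
- *additive* if $d\circ\bot=d$ and $d\circ\top=\top$;
- *multiplicative* if $d\circ\bot=\bot$ and $d\circ\top=d$;
- *invertible* if $d_1\circ d_2\le d_3\circ d_4$ and $d_2\ge d_4>\bot$ imply $d_1\le d_3$.

For partial operations these laws, like commutativity and associativity, are required only where all terms are defined.

For $P\subseteq D$, we write ${\downarrow}P$ and ${\uparrow}P$ for its downward and upward closures. We also write $[d,\top]=\{e:d\le e\}$ and $(\bot,d]=\{e:\bot<e\le d\}$.

## 3 ALGEBRAIC PROPERTIES

Friedman and Halpern's representation theorems assert associativity only for values arising from a single configuration of events. We restrict distributivity in the same way. By *limited distributivity* we mean that $(x\oplus y)\otimes z=(x\otimes z)\oplus(y\otimes z)$ whenever

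$$x=\mathrm{Pl}(A_1|B\cap C),\qquad y=\mathrm{Pl}(A_2|B\cap C),\qquad z=\mathrm{Pl}(B|C)$$

with $A_1\cap A_2=\emptyset$.

**Theorem 3.1:** *Every plausibility space $S=(W,D,\mathrm{Pl})$ has a conditional extension $S_0$ with the following properties.*

*(a) Conditioning is determined by a total, commutative, associative, multiplicative, invertible, monotonic function $\otimes$.*

*(b) If $S$ is decomposable, then so is $S_0$. Decomposition is determined by a total, commutative, additive, monotonic function $\oplus$, and limited distributivity holds.*

*(c) If a total, associative, monotonic function on $D$ determines decomposition for $\mathrm{Pl}$, then $\oplus$ can also be taken to be associative.*

The three parts are proved in the next three subsections.

### 3.1 CONDITIONAL PLAUSIBILITY

Let $I$ be the set of order-preserving maps $f:D\to[0,1]$ with $f(\top)=1$ that vanish at $\bot$ and nowhere else. It is closed under pointwise products, and its unit $\iota$ equals $1$ off $\bot$. A *cut* is an upward closed set $V\subseteq D$ containing $\top$ but not $\bot$. Each cut gives a map $f_V\in I$, equal to $1$ on $V$, to $0$ at $\bot$, and to $1/2$ elsewhere.

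Let $D_0$ consist of the zero function on $I$, together with all $x:I\to(0,1]$ such that

$$x(\iota)=1\qquad\text{and}\qquad x(fg)\le x(f)\ \text{ for all } f,g\in I. \tag{1}$$

Order $D_0$ pointwise. Its least and greatest elements are the constants $0$ and $1$, and it is closed under pointwise products and pointwise suprema. We write $\vee$ for the pointwise maximum.

For $a,c\in D$, define the *fraction* $a/c$ by

$$(a/c)(f)=\begin{cases}f(a)/f(c)&\text{if }a<c,\\ 1&\text{otherwise.}\end{cases}$$

It lies in $D_0$, since it is bounded by $1$, satisfies $(a/c)(fg)=(a/c)(f)\cdot(a/c)(g)$, and is either zero or everywhere positive. It increases with $a$ and decreases with $c$.

The map $d\mapsto d/\top$ preserves order and sends $\bot,\top$ to $0,1$. It also reflects order: if $d\not\le e$, then $f_V(d)>f_V(e)$ for $V=D\setminus{\downarrow}e$. We therefore identify $d$ with $d/\top$, the function $f\mapsto f(d)$.

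**Proof of (a):** Let $\otimes$ be the pointwise product, and put

$$\mathrm{Pl}(A|C)=\begin{cases}\mathrm{Pl}(A\cap C)/\mathrm{Pl}(C)&\text{if }\mathrm{Pl}(C)\ne\bot,\\ 0&\text{otherwise.}\end{cases}$$

The first case is ordinary pointwise division. It defines a plausibility measure, which is $\mathrm{Pl}$ when $C=W$.

If $\mathrm{Pl}(A\cap E)=\bot$, all four terms in C1 are $0$. Otherwise both sides of C1 say that $\mathrm{Pl}(A\cap B\cap E)\le \mathrm{Pl}(A\cap C\cap E)$. Similarly, both sides of $\mathrm{Pl}(A\cap B|C)=\mathrm{Pl}(A|B\cap C)\otimes \mathrm{Pl}(B|C)$ are $0$ if $\mathrm{Pl}(B\cap C)=\bot$, and otherwise the equation follows by cancelling $\mathrm{Pl}(B\cap C)$.

The algebraic laws are inherited from $[0,1]$. For invertibility, note that a nonzero element of $D_0$ vanishes nowhere. ■

### 3.2 DECOMPOSABLE MEASURES

We want $a/c\oplus b/c=(a+b)/c$, so we need to recover $a$ and $c$ from $a/c$. For $x\in D_0$, define

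$$\mathrm{num}(x)=\{d\in D: x(f)=1\text{ for all }f\in I\text{ that are constant on }[d,\top]\},$$

$$\mathrm{den}(x)=\{d\in D: x(f)=1\text{ for all }f\in I\text{ that are constant on }(\bot,d]\}.$$

Both sets grow with $x$, and $\mathrm{den}(x)$ is upward closed. We always have $\bot\in\mathrm{num}(x)$, since no $f\in I$ is constant on $D$. If $x\ne0$, then $\top\in\mathrm{den}(x)$, since $x(\iota)=1$.

For nonempty $P,Q\subseteq D$, let $P/Q=\sup\{a/c:a\in P,\ c\in Q\}\in D_0$. Replacing $P$ by ${\downarrow}P$ does not change $P/Q$.

**Lemma 3.2:**

*(i) $\mathrm{num}(x\vee y)=\mathrm{num}(x)\cup\mathrm{num}(y)$ and $\mathrm{den}(x\vee y)=\mathrm{den}(x)\cup\mathrm{den}(y)$.*

*(ii) If $a<c$ for all $a\in P$ and $c\in Q$, then $\mathrm{num}(P/Q)={\downarrow}P$ and $\mathrm{den}(P/Q)\subseteq{\uparrow}Q$. The inclusion is an equality if $P\ne\{\bot\}$.*

**Proof:** (i) The inclusions $\supseteq$ are clear. If $d$ lies in neither $\mathrm{num}(x)$ nor $\mathrm{num}(y)$, there are $f,g$ constant on $[d,\top]$ with $x(f)<1$ and $y(g)<1$. Then $fg$ is constant on $[d,\top]$, and $(x\vee y)(fg)<1$ by (1). The same argument applies to $\mathrm{den}$.

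(ii) The cuts $V=D\setminus{\downarrow}P$ and $V'={\uparrow}Q$ both contain $Q$ and miss $P$, so $P/Q$ is at most $1/2$ at $f_V$ and at $f_{V'}$. If $d\notin{\downarrow}P$, then $f_V$ is constant on $[d,\top]$, so $d\notin\mathrm{num}(P/Q)$. If $d\notin{\uparrow}Q$, then $f_{V'}$ is constant on $(\bot,d]$, so $d\notin\mathrm{den}(P/Q)$.

Conversely, let $a\in P$ and $c\in Q$. If $d\le a$, then every $f$ constant on $[d,\top]$ has $f(a)=f(c)$, and hence $(P/Q)(f)=1$. If $d\ge c$ and $a\ne\bot$, the same holds for every $f$ constant on $(\bot,d]$. ■

**Proof of (b):** Set $\mathrm{Pl}(A)+\mathrm{Pl}(B)=\mathrm{Pl}(A\cup B)$ for disjoint $A,B$. By DECOMP and antisymmetry, this is a well-defined, commutative, monotonic partial operation on $D$. Let $P+P'$ be the set of defined sums of an element of $P$ and an element of $P'$. Put $x\oplus0=0\oplus x=x$, and for nonzero $x,y$ put

$$x\oplus y\;=\;x\vee y\vee\frac{\mathrm{num}(x)+\mathrm{num}(y)}{\mathrm{den}(x)\cup\mathrm{den}(y)}. \tag{2}$$

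This operation is total and commutative. It is additive and monotonic because $x\oplus y\ge x\vee y$ and every ingredient of (2) grows with $x$ and $y$.

Let $A,B$ be disjoint, and write $a=\mathrm{Pl}(A\cap C)$, $b=\mathrm{Pl}(B\cap C)$, and $c=\mathrm{Pl}(C)$. If $c=\bot$, decomposition reads $0\oplus0=0$. Otherwise we must show that $a/c\oplus b/c=(a+b)/c$, where $a,b\le a+b\le c$. This follows from additivity if $a$ or $b$ equals $\bot$ or $c$. In the remaining case, Lemma 3.2(ii) gives

$$a/c\oplus b/c=a/c\vee b/c\vee\frac{{\downarrow}a+{\downarrow}b}{{\uparrow}c}=(a+b)/c,$$

since $a+b$ is the greatest element of ${\downarrow}a+{\downarrow}b$.

Finally, both sides of the limited distributive law equal $\mathrm{Pl}((A_1\cup A_2)\cap B|C)$. ■

### 3.3 ASSOCIATIVITY

**Proof of (c):** Let $+$ be the given function, and let $R$ be the set of finite sums of values of $\mathrm{Pl}$. The values $\mathrm{Pl}(A\setminus B)$, $\mathrm{Pl}(A\cap B)$, and $\mathrm{Pl}(B\setminus A)$ commute pairwise, as the sets are disjoint. Hence $\mathrm{Pl}(A)$ and $\mathrm{Pl}(B)$ commute, and $R$ is a commutative monoid with unit $\bot$. Use the restriction of $+$ to $R\times R$ as the partial operation in (2). The proof of (b) applies unchanged.

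Since $0$ is a unit for $\oplus$, we need consider only nonzero $x,y,z$. Put $P=\mathrm{num}(x)+\mathrm{num}(y)$ and $Q=\mathrm{den}(x)\cup\mathrm{den}(y)$. We claim that

$$(x\oplus y)\oplus z=x\vee y\vee z\vee\frac{P+\mathrm{num}(z)}{Q\cup\mathrm{den}(z)}. \tag{3}$$

The right side is symmetric in $x,y,z$, so (3) and commutativity give associativity.

The fraction in (3) is at least $P/Q$, because $\bot\in\mathrm{num}(z)$. If $a<c$ fails for some $a\in P$ and $c\in Q$, then $P/Q=1$ and both sides of (3) are $1$. Otherwise Lemma 3.2 gives

$$\mathrm{den}(x\oplus y)=Q,\qquad \mathrm{num}(x\oplus y)=\mathrm{num}(x)\cup\mathrm{num}(y)\cup{\downarrow}P.$$

The second set contains $P$. Each of its members that belongs to $R$ lies below a member of $P$, since $d=d+\bot$ for $d\in R$. By monotonicity, $\mathrm{num}(x\oplus y)+\mathrm{num}(z)$ and $P+\mathrm{num}(z)$ have the same downward closure. Substituting in (2) and absorbing the term $P/Q$ gives (3). ■

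This completes the proof of Theorem 3.1. Friedman and Halpern also remark that their extension is minimal. Ours is minimal in the following sense.

**Proposition 3.3:** *Suppose that $\mathrm{Pl}(B),\mathrm{Pl}(B')\neq\bot$. If $\mathrm{Pl}(A|B)\le \mathrm{Pl}(A'|B')$ in $S_0$, then the same inequality holds in every extension of $S$ that satisfies Theorem 3.1(a).*

**Proof:** Let $a,c,a',c'$ be the plausibilities of $A\cap B$, $B$, $A'\cap B'$, $B'$. The two conditional values $x,x'$ in the other extension satisfy $x\otimes c=a$ and $x'\otimes c'=a'$. By invertibility, $a=\bot$ gives $x=\bot$, and $a'=c'$ gives $x'=\top$. In all other cases, $a/c\le a'/c'$ forces $\bot<a<c$ and $\bot<a'<c'$. Lemma 3.2(ii) then gives $a\le a'$ and $c\ge c'$, so $x\le x'$ by invertibility. ■

### 3.4 WHY THE CORRECTIONS ARE NEEDED

We begin with distributivity. Call $\mathrm{Pl}$ *maxitive* if, for disjoint $A$ and $B$, $\mathrm{Pl}(A\cup B)$ is the least upper bound in $D$ of $\mathrm{Pl}(A)$ and $\mathrm{Pl}(B)$.

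**Theorem 3.4:** *A decomposable space has an extension with operations as in Theorem 3.1(a) and (b), in which $\otimes$ distributes over $\oplus$ without restriction, if and only if $\mathrm{Pl}$ is maxitive. In that case $\oplus$ can be taken to be associative.*

**Proof:** Distributivity and additivity give $d\oplus d=d\otimes(\top\oplus\top)=d$. So if $A,B$ are disjoint and $\mathrm{Pl}(A),\mathrm{Pl}(B)\le d$, then $\mathrm{Pl}(A\cup B)\le d\oplus d=d$. Thus $\mathrm{Pl}$ is maxitive.

Conversely, let $J\subseteq I$ consist of the maps $f_V$ with $V=D\setminus{\downarrow}e$ and $e\ne\top$. These were the only maps needed to reflect the order of $D$. The proof of (a) therefore works with all functions restricted to $J$ and with domain $\{0\}\cup(0,1]^J$. Each $f\in J$ sends least upper bounds to maxima, because the least upper bound of $a$ and $b$ is below $e$ exactly when both are, and is $\bot$ exactly when both are. Hence $\oplus=\vee$ determines decomposition. It is commutative, associative, additive, and monotonic, and products distribute over it. ■

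So claim 3, read literally, fails for a fair coin. Probability itself suggests two weaker readings. One, condition Alg3 of Halpern [2001], requires distributivity when each pair of arguments that occurs is realized by events. The other requires it when the sum being multiplied is below $\top$. Both fail.

**Example 3.5:** Let $D$ be the chain $\bot<a<b<\top$, and let $+$ be $\max$, except that $a+a=b$. This is addition on $\{0,1,2\}$ truncated at $2$, with an absorbing top adjoined, so it is commutative, associative, and monotonic. Give five worlds the values $a,a,b,\top,\top$, and let $\mathrm{Pl}(A)$ be the sum of the values in $A$. This measure is decomposable. In any extension whose operations determine conditioning and decomposition, we have $a\oplus a=b$, $b\oplus b=b$, $\top\oplus\top=\top$, and $a\otimes\top=a$. Hence

$$a\otimes(\top\oplus\top)=a\ne b=(a\otimes\top)\oplus(a\otimes\top).$$

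The pairs $(\top,\top)$ and $(a,a)$ are realized by disjoint events, and $(a,\top)$ by conditioning on $W$. So the first reading fails.

Under the second reading, with $\otimes$ as in Theorem 3.1(a), we would have

$$b\otimes b=b\otimes(a\oplus a)=(a\otimes b)\oplus(a\otimes b)=a\otimes(b\oplus b)=a\otimes b.$$

Invertibility would then give $b\le a$, which is false. ■

We turn to associativity. If the conclusion of Theorem 3.1(c) holds, then $\oplus$ is itself a total, associative, monotonic function that determines decomposition on a domain extending $D$. Conversely, given such a function on a domain $D'$ extending $D$, we can apply the theorem to $(W,D',\mathrm{Pl})$. So the hypothesis of (c) is exactly right up to enlarging $D$. The hypothesis of claim 4 is strictly weaker.

**Example 3.6:** Let $W=\{p,q,r,s,t,u\}$, and write sets as strings. Give $u$ weight $3$ and every other world weight $1$. Call a set *small* if its total weight is at most $3$ or it is $pu$. Subsets of small sets are small.

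Let $D$ consist of the small sets and a greatest element $\top$. Among small sets, lower weight means lower plausibility. Distinct small sets of equal weight are incomparable, with five exceptions:

$$rs<pq,\qquad qt<pr,\qquad rst<pqt,\qquad qst<prs,\qquad pqr<u.$$

No right side is also a left side, so this is a partial order. Put $\mathrm{Pl}(A)=A$ if $A$ is small, and $\mathrm{Pl}(A)=\top$ otherwise.

To check DECOMP, we may assume that $A'\cup B'$ is small, so that $A,B,A',B'$ are all small. If $A\cup B$ has lower weight than $A'\cup B'$, it is small and we are done. Otherwise $A,A'$ have equal weights, as do $B,B'$. Apart from trivial cases and symmetry, $A<A'$ is then one of the five exceptions and $B'\ne\emptyset$.

- If $A'$ has weight $2$, then $A'\cup B'\neq pu$, so $B=B'$ is a single world of weight $1$ outside $A\cup A'$. The required comparison is the third or fourth exception.
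- If $A'$ has weight $3$, then $A'=u$, $B=B'=p$, and $A=pqr$. This contradicts $A\cap B=\emptyset$.

Thus $\mathrm{Pl}$ is decomposable. Define $A+B=\mathrm{Pl}(A\cup B)$ on all of $D$, reading $\top$ as $W$. This function determines decomposition. It is associative, since both bracketings of a triple sum equal $\mathrm{Pl}(A\cup B\cup C)$. But a total, associative, monotonic $\oplus$ determining decomposition in any extension would give

$$\top=rs\oplus qt\le pq\oplus pr=p\oplus(q\oplus pr)=p\oplus pqr\le p\oplus u=pu<\top.$$

So claim 4 is false. The function $+$ is total and associative, and its restriction to pairs realized by disjoint events is monotonic and associative. Hence neither "monotonic" nor "total" can be dropped from (c). ■

### 3.5 COMPARISON TO EARLIER WORK

Darwiche and Ginsberg [1992] and Weydert [1994] postulate algebraic structure on the values. The problem of constructing it for an arbitrary plausibility measure, and the form of Theorem 3.1, are due to Friedman and Halpern [1995].

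The closest later work is that of Halpern [2001]. He extends an arbitrary measure to a conditional one by tagging values with the conditioning event, but that construction does not come with total operations as in Theorem 3.1. He also represents a set of probability measures by functions on an index set, with essentially pointwise operations. Section 3.1 applies this idea to all rescalings of $\mathrm{Pl}$. In addition, he notes that distributivity must be restricted for probability with truncated addition. The triples in our limited distributive law are those that Halpern [1999] calls R-constrained, and that paper shows how identities valid on such triples can fail elsewhere.

Representing a partial order by its monotone real functions is standard; see [Evren and Ok 2011]. So is lifting an ordered operation to downward closed sets, as in Section 3.3. Example 3.6 is in the spirit of the finite counterexample of Kraft, Pratt, and Seidenberg [1959]. We know of no earlier source for Lemma 3.2, formula (2), or the results of Section 3.4.

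## 4 APPLICATION TO INDEPENDENCE

Friedman and Halpern use their extension to obtain the semi-graphoid properties. This application survives the corrections.

Write $\mathit{Ind}(A,B|C)$ if $\mathrm{Pl}(B\cap C)=\bot$ or $\mathrm{Pl}(A|B\cap C)=\mathrm{Pl}(A|C)$. An *atom* over a finite family of events is an intersection formed by choosing, for each member, either that member or its complement. Write $\mathit{IND}(\mathbf A,\mathbf B|\mathbf C)$ if $\mathit{Ind}(X,Y|Z)$ holds for all atoms $X,Y,Z$ over $\mathbf A,\mathbf B,\mathbf C$, respectively.

**Corollary 4.1:** *If $S$ is decomposable, then $\mathit{IND}$ is a semi-graphoid in $S_0$. That is, it is symmetric in its first two arguments, and $\mathit{IND}(\mathbf A,\mathbf B\cup\mathbf D|\mathbf C)$ holds iff both $\mathit{IND}(\mathbf A,\mathbf B|\mathbf C)$ and $\mathit{IND}(\mathbf A,\mathbf D|\mathbf C\cup\mathbf B)$ hold.*

**Proof:** Clearing denominators shows that $\mathit{Ind}(A,B|C)$ is equivalent to

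$$\mathrm{Pl}(A\cap B\cap C)\otimes \mathrm{Pl}(C)=\mathrm{Pl}(A\cap C)\otimes \mathrm{Pl}(B\cap C),$$

which is symmetric in $A$ and $B$. Since $\oplus$ determines decomposition, $\mathit{Ind}$ is preserved by finite disjoint unions in its first argument, and hence also in its second. Thus $\mathit{IND}(\mathbf A,\mathbf B\cup\mathbf D|\mathbf C)$ implies $\mathit{IND}(\mathbf A,\mathbf B|\mathbf C)$.

Now assume $\mathit{IND}(\mathbf A,\mathbf B|\mathbf C)$. Take atoms $X,Y,Z,T$ over $\mathbf A,\mathbf B,\mathbf C,\mathbf D$ with $\mathrm{Pl}(T\cap Y\cap Z)\neq\bot$. Then $\mathrm{Pl}(X|Y\cap Z)=\mathrm{Pl}(X|Z)$, so $\mathrm{Pl}(X|T\cap Y\cap Z)$ equals one of these values iff it equals the other. Hence the two remaining assertions are equivalent. ■

## 5 DISCUSSION

Conditioning an arbitrary plausibility measure needs nothing beyond division of real numbers, carried out in many rescalings at once. The resulting fractions retain enough information to be added, and the addition can be made associative whenever any total monotonic addition can. What cannot be arranged in general is that the two operations cooperate on values from unrelated events. Theorem 3.4 says exactly when they can do so without restriction. We have not characterized the measures that admit the intermediate distributive laws of Example 3.5.
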